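# What a Table Entry Is Worth: The Exact Capacity Rate of Gated Lookup Injection

Claude

*Autonomous unpublished manuscript*

## Abstract

A lookup table injected into a hard-attention Transformer of depth $L$ and context length $T$ is known to have worst-case VC dimension between $\Omega(\Psi\log T)$ and $O(\Psi\log(TL\Psi))$. Here $\Psi$ counts each entry once for every layer that follows it. We determine the rate, including its leading constant. For a fixed table shape and depth, with $H$ heads and $F$ feed-forward units per layer, the largest VC dimension over all frozen backbones is
$$(1+o(1))\,\Psi\log_2(THF)$$
as the context grows. The upper bound replaces pairwise counting of attention comparisons by iterated polynomial partitioning. It also gives $(1+o(1))WL\log_2T$ for any fixed hard-attention architecture with $W$ trainable weights. The lower bound is a width-16 construction in which attention and feed-forward sublayers compute remainders. Up to a constant factor the same law holds for arbitrarily large vocabularies, provided depth and slice width are polynomial in $THF$.

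## 1 Introduction

Per-layer embeddings and related mechanisms place much of a language model's parameter budget in tables indexed by the input. Anonymous (2026) formalised them as *gated lookup injection* (GLI) and showed that the statistical cost of an entry grows with the depth remaining after it. Their main theorem gives a lookup-only architecture that shatters $\Omega(\Psi\log T)$ inputs. Their upper bound builds on that of Yang et al. (2026) for ordinary Transformers.

These bounds agree in order only when $\Psi$ is polynomial in $T$, and even then their constants differ. The construction stores at most $\frac13\log_2T$ bits per entry per layer. The upper-bound argument charges $3\log_2T$ for attention alone, and a further $\log_2T$ for each position-wise sublayer. Section 5.1 of that paper leaves the gap open and asks about storing more than $\log_2T$ bits per retrieval step.

We show that a layer can extract $\log_2(THF)-O(1)$ bits from an entry, and that for a fixed table this is optimal to leading order. Table 1 compares the bounds. All logarithms are in base 2.

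*Table 1: VC bounds. In the last three rows only the table is trained; it has $K$ rows and slices of width $p$.*

| | Lower bound | Upper bound |
|---|---|---|
| Yang et al. (2026) | $\Omega(WL\log(TW/L))$ | $O(WL\log(TW))$ |
| Anonymous (2026) | $\Omega(\Psi\log T)$ | $O(\Psi\log(TL\Psi))$ |
| Here, unrestricted $K$ | $\Psi\log(THF/3)$ | $O(\Psi\log(THFLp))$ |
| Here, fixed table and depth | $\Psi\log(THF/3)$ | $(1+o(1))\Psi\log(THF)$ |

The paper makes three contributions.

- **An upper bound with leading constant one.** An argmax over $T$ options costs $(1+o(1))\log T$ bits per live parameter, however many positions perform it and whether or not ties occur (Theorems 4 and 5). This is the main technical result.
- **A witness that attains it.** Every table entry is used, and context length, head count and feed-forward width multiply inside the logarithm (Theorem 7).
- **A capacity law and its extensions.** The two bounds give the exact rate, and the order of growth needs no upper limit on the vocabulary (Theorem 8). We also obtain the optimal constant for fully trained models and the rate for quantised tables (Corollaries 10 and 11).

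## 2 Setup

### 2.1 Backbone

An input is a sequence $x_0,\dots,x_{T-1}$ of tokens from $\{0,\dots,K-1\}$. Fixed token and position embeddings give states $h_i^{(0)}=\mathsf{TE}(x_i)+\mathsf{PE}(i)\in\mathbb R^d$. Each layer $\ell\in[L]=\{1,\dots,L\}$ first applies causal average-hard attention with $H$ heads:
$$h_i\leftarrow h_i+\sum_{a}\frac1{|I_{a,i}|}\sum_{t\in I_{a,i}}\mathsf v_a(h_t),\qquad I_{a,i}=\operatorname*{arg\,max}_{t\le i}\,\langle\mathsf q_a(h_i),\mathsf k_a(h_t)\rangle .$$
It then applies a feed-forward network (FFN) $h_i\leftarrow h_i+\mathsf f_2(\sigma(\mathsf f_1(h_i)))$ with $F$ hidden units, where $\sigma=\mathrm{ReLU}$. The maps $\mathsf q_a,\mathsf k_a,\mathsf v_a,\mathsf f_1,\mathsf f_2$ are affine and depend on the layer. The label is $\mathbf 1[w^\top h_{T-1}>0]$, evaluated after layer $L$. Arithmetic is exact and there is no normalisation.

### 2.2 Gated lookup injection

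**Definition 1** (GLI; Anonymous, 2026). Let $\emptyset\ne\Lambda\subseteq[L-1]$. Each layer $\ell\in\Lambda$ owns a table slice $E^{(\ell)}\in\mathbb R^{K\times p}$ and ends with the update
$$h_i\leftarrow h_i+P^{(\ell)}_{\rm out}\Big(\sigma\big(P^{(\ell)}_{\rm in}h_i\big)\odot\big(P^{(\ell)}_{\rm proj}h^{(0)}_i+E^{(\ell)}[x_i]\big)\Big),\tag{1}$$
where the three maps $P$ are linear. The *row* of a token consists of its $p|\Lambda|$ entries across all slices.

The fixed scale factor of the original definition has been absorbed into $P_{\rm out}$. As in the earlier lower bound, every slice is followed by at least one layer.

### 2.3 Depth-weighted budgets

Any subset of the weights may be trainable, with the others frozen at arbitrary real values. Write $\theta\in\mathbb R^W$ for the trainable weights, in order of first use. Let $W_{\le\ell}$ count those in layers $1,\dots,\ell$, assigning the read-out to layer $L$, and put $\Phi=\sum_\ell W_{\le\ell}\le WL$.

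When only table entries are trainable, let $\Psi$ be the sum of $L-\ell$ over those entries, where $\ell$ is the entry's slice. Then $\Psi\le\Phi\le2\Psi$. For the whole table, $\Psi$ equals
$$\Psi_\Lambda=Kp\sum_{\ell\in\Lambda}(L-\ell).$$
This is the budget in Theorem 8 of Anonymous (2026), with layers numbered from 1.

Given $K,p,L,\Lambda,T,H,F$, the *table capacity* $\mathcal V$ is the largest VC dimension obtained by training only the table. The maximum ranges over hidden and head dimensions, embeddings and frozen weights.

## 3 Upper Bound

### 3.1 Selection networks

Attention heads and ReLU units are instances of one operation, and we bound them together.

**Definition 2** (Selection network). A *selection* has finitely many options, each with a real score and a vector value. It returns the mean value of the options with the highest score.

On each input, a *selection network* computes finitely many states in stages $0,\dots,J$. Stage-0 states do not depend on $\theta$. A stage-$j$ state is a sum of at most $\alpha_j$ selections, each with at most $\beta_j$ options. The score and value of an option are polynomials in $\theta_1,\dots,\theta_{k_j}$ and in at most two stage-$(j-1)$ states, where $k_1\le\dots\le k_J\le W$. These polynomials may depend on the input. Stage $J$ is a single selection with constant values, and its output determines the label.

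Fix an input and a parameter vector $\theta^*$, and hold every set of maximisers at its value at $\theta^*$. Each state and each score then becomes a polynomial in $\theta$, which we call its *form at $\theta^*$*. Evaluating that form at $\theta^*$ gives the true state or score. There are finitely many forms on each input. The network has *degree at most $D$* if all its score forms do.

**Lemma 3.** *A GLI Transformer is a selection network with $J\le3L$ stages and degree at most $14L$. The pair $(\alpha_j,\beta_j)$ is $(H,T)$ for attention, $(F,2)$ for an FFN, $(p,2)$ for an injection and $(1,2)$ for the read-out.*

*Proof.* Option $t$ of a head at position $i$ reads $h_i$ and $h_t$. A ReLU with pre-activation $g$ has scores $(g,0)$ and values $(gv,0)$, where $v$ is its output column. In (1), $v$ also includes the corresponding coordinate of the lookup factor. Residual terms and output biases are added to every value of the first selection. The read-out has scores $(w^\top h_{T-1},0)$ and values $(1,0)$, and the label is 1 exactly when it returns 1.

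Attention, FFN and injection raise the degree of state forms by at most 1, 2 and 3 respectively. States therefore have degree at most $6L$, and scores at most $2(6L+1)\le14L$. ∎

### 3.2 Main bounds

Let $\Pi(N)$ be the largest number of labellings realised on $N$ inputs.

**Theorem 4** (Growth function). *For all $W,D,J$ and $\varepsilon>0$ there is a constant $C$ such that every selection network with $W$ parameters, $J$ stages and degree at most $D$ satisfies*
$$\log\Pi(N)\le(1+\varepsilon)\Big(\sum_{j=1}^Jk_j\log(\alpha_j\beta_j)+W\log N\Big)+C .$$

The number of states does not appear, and a selection is charged for its $\beta_j$ options instead of its $\binom{\beta_j}2$ comparisons.

*Proof sketch.* Choose one parameter vector per labelling, and repeatedly pass to a random cell of a degree-$r$ polynomial partition of this set. A step in $k$ variables costs about $k\log r$ bits, and leaves any given comparison undecided with probability $O(1/r)$.

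Consider the options that win somewhere in the current cell. If they are numerous, almost every one survives in exactly the same subcells as some other one. Their comparison is undecided in all those subcells, so each of the two survives with probability $O(1/r)$. The expected number of surviving *options* therefore falls by a factor of order $r$ per step. Stage $j$ is resolved about $\log_r(\alpha_j\beta_j)$ steps after stage $j-1$. Appendix A gives the proof. ∎

**Theorem 5** (Sharp VC upper bound). *For every $\varepsilon>0$ there is $C=C(W,L,p,\varepsilon)$ such that every GLI Transformer satisfies*
$$\mathrm{VCdim}\le(1+\varepsilon)\,\Phi\log(THF)+C .$$
*If only table entries are trainable, $\Phi$ can be replaced by $\Psi$.*

The same proof applies without a table and to real-valued inputs. An FFN with a bounded number of hidden layers is treated as several stages, and $F$ becomes the product of their widths. The state-keyed gate of Anonymous (2026) raises the degree to $2^{O(L)}$, which affects only $C$.

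The constant $C$ grows quickly with $W$. For very large tables we therefore use a second bound. It follows from the method of Bartlett et al. (2019), keeping the number of branching units separate from the number of weights.

**Proposition 6** (No vocabulary term in the logarithm). *With $U=\max\{T^3H,\,TF,\,Tp\}$, every GLI Transformer satisfies $\mathrm{VCdim}\le6\,\Phi\log(2^{10}L^2U)$.*

## 4 Lower Bound

Assume $K\ge2$, $T\ge4$, $H\ge3$ and $F,p\ge1$. Define
$$A=H(T-1)+1,\qquad G=\lfloor F/2\rfloor+1,\qquad Q=AG,\qquad n_\ell=1+\lfloor(L-\ell)\log Q\rfloor .$$
Then $THF/3\le Q\le THF$. An input must be able to name a slice, a column and a bit. For this we assume
$$K\ge m\quad\text{or}\quad T>3m,\qquad\text{where }m=\max\{p,\lfloor L\log(THF)\rfloor\}.\tag{2}$$
This takes the place of the assumption $K\ge C_0(L+p)$ in Anonymous (2026). Neither assumption implies the other.

**Theorem 7** (Lower bound). *Under (2), there is a frozen backbone with $d=16$ and $O(L(H+F+p))$ weights for which training the table alone gives*
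$$\mathrm{VCdim}\ \ge\ Kp\sum_{\ell\in\Lambda}n_\ell\ \ge\ \Psi_\Lambda\log(THF/3).$$
*Integer entries in $\{0,\dots,2^{n_\ell}-1\}$ suffice in slice $\ell$.*

**The construction.** An entry is an integer whose binary digits are labels. To answer a request for digit $i$, the gate multiplies the entry by $2^{-i}$ while loading it into a register. It then suffices to reduce the register modulo 2 and compare it with 1.

The reduction is spread over the remaining layers. The $H$ heads search consecutive ranges of the quotient, so one attention sublayer shrinks the range of the register by a factor $A$. The FFN shrinks it by another factor $G$. Appendix B specifies the weights.

For example, take $T=4$, $H=3$, $F=2$ and two remaining layers, so that $Q=20$ and $n_\ell=9$. A request for digit 2 of the entry 509 loads $127.25$. Reduction modulo $80,40,4,2$ gives $47.25,\ 7.25,\ 3.25,\ 1.25$, and the label is 1.

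At $T=10^5$, $H=8$ and $F=8192$, the construction stores more than 31 bits per entry per remaining layer. The earlier witness stores at most $16/3$.

## 5 Consequences

### 5.1 The capacity law

**Theorem 8** (Capacity law). *Let $K\ge2$, $T\ge4$, $H\ge3$ and $F,p\ge1$.*

*(a) Fix $K,p,L,\Lambda$ and let $T\to\infty$, allowing $H$ and $F$ to vary subject to $\log(HF)=o(T)$. Then*
$$\mathcal V=(1+o(1))\,\Psi_\Lambda\log(THF).$$

*(b) If (2) holds and $Lp\le(THF)^c$, then $\mathcal V=\Theta(\Psi_\Lambda\log(THF))$ with constants depending only on $c$, however large $K$ is.*

*Proof.* In (a), $m=o(T)$, so (2) eventually holds. Combine Theorems 5 and 7. In (b), Theorem 7 gives at least $\frac12\Psi_\Lambda\log(THF)$, because $THF\ge9$. Proposition 6 with $\Phi\le2\Psi_\Lambda$ gives the upper bound. ∎

The order in (b) is unchanged when the backbone is also trained, as long as $\Phi=O(\Psi_\Lambda)$. With everything else fixed, capacity is thus linear in $K$, whereas the earlier bound allowed $K\log K$.

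For constructions that decode one row per input, the leading constant is also uniform in $K$.

**Corollary 9** (One row per input). *Freeze the backbone and any subset of the table. Suppose $S$ is shattered and the label of each input in $S$ depends on the trainable entries of at most one row. Then*
$$|S|\le(1+\varepsilon)\Psi_\Lambda\log(THF)+C(L,p,\varepsilon)\,K .$$

*Proof.* Group the inputs by row. Each group is shattered by its own row with all other rows frozen. Apply Theorem 5 with $W\le pL$ and $\Psi\le\Psi_\Lambda/K$, and sum over the rows. ∎

Since $K\le\Psi_\Lambda$, the last term is of lower order as $THF\to\infty$. The corollary covers our witness, and it covers that of Anonymous (2026) with its auxiliary rows held at zero. No refinement of either packing scheme within a row can improve the leading term of Theorem 7.

### 5.2 Fully trained models

**Corollary 10.** *Fix an architecture with all weights trainable, and allow any positional encoding at each context length. Then*
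$$\limsup_{T\to\infty}\frac{\mathrm{VCdim}}{\log T}\le\Phi\le WL .$$
*Over GLI architectures, neither $\Phi$ nor $WL$ can be multiplied by a constant smaller than 1.*

*Proof.* The inequality follows from Theorem 5. For optimality, use Theorem 7 with $H=3$, $F=p=1$ and $\Lambda=\{1\}$, and make every weight trainable. Then $W=K+O(L)$, and $\mathrm{VCdim}\ge K(L-1)\log T$ for large $T$. Let $L$ and $K/L$ tend to infinity. ∎

### 5.3 Quantised tables

Let $\mathcal V_b$ be the table capacity when entries are restricted to $\{0,\dots,2^b-1\}$. The backbone still computes exactly, so this differs from the model of Anonymous (2026) in which activations are rounded too.

**Corollary 11.** *Under the assumptions of Theorem 7,*
$$Kp\sum_{\ell\in\Lambda}\min\{b,n_\ell\}\ \le\ \mathcal V_b\ \le\ (1+\varepsilon)Kp\sum_{\ell\in\Lambda}\min\{b,(L-\ell)\log(THF)\}+C,$$
*where $C=C(K,L,p,\varepsilon)$. If $b\le n_\ell$ for all $\ell\in\Lambda$, then $\mathcal V_b=Kp|\Lambda|b$ exactly.*

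*Proof.* For the lower bound, keep only the samples of Appendix B that request a digit $i<b$.

For the upper bound, let $\Lambda_0$ consist of the slices with $b\le(L-\ell)\log(THF)$. They have $2^{Kp|\Lambda_0|b}$ settings. Freeze each setting in turn, apply (5) in Appendix A to the other slices, and sum the growth functions. Absorb the $\log N$ term as in the proof of Theorem 5.

The last claim follows because there are only $2^{Kp|\Lambda|b}$ tables. ∎

## 6 Related Work

**VC dimension of networks and Transformers.** Layerwise counting of sign patterns and depth-weighted budgets come from Bartlett et al. (1998; 2019), building on Warren (1968) and Goldberg & Jerrum (1995). Yang et al. (2026) extended the method to hard attention, and Anonymous (2026) extended it to GLI. These last two papers are the closest to ours, and neither determines a leading constant. Dooley et al. (2026) study the VC dimension of real-valued Transformers in a different model, which includes normalisation.

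**Extracting labels from a weight.** Storing labels as digits, and removing many digits in one wide layer, are ideas of Bartlett et al. (1998; 2019). We take the nearest-integer attention score from Yang et al. (2026). The three markers and the use of the gate to load a chosen slice follow Anonymous (2026). Our additions are the scaling by $2^{-i}$, which reduces decoding to a single remainder, and the division of the search among heads.

**Envelopes and partitions.** For a layer of maxout units with affine scores, Montúfar et al. (2022) obtain sharp region counts that improve on pairwise comparison. For algebraic scores, Agarwal et al. (1996) and Koltun & Sharir (2003) bound overlays of envelopes in two and three variables. Theorem 4 must handle any number of variables and scores that are themselves piecewise polynomial. Polynomial partitioning is due to Guth & Katz (2015), and its iteration at constant degree appears in Solymosi & Tao (2012) and Agarwal et al. (2013). The pigeonhole step in Lemma 14 is modelled on the counting of wide blocks by Marcus & Tardos (2004).

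## 7 Conclusion and Limitations

For a fixed table, the best backbone extracts $\log(THF)$ bits per entry per remaining layer, to leading order. The $T^3$ comparisons in an attention layer overstate its contribution, while heads and feed-forward units contribute capacity that the earlier lookup witness left unused.

The additive constant we obtain in Theorem 5 is at least exponential in $W$, so that theorem gives no useful numerical bound at deployed sizes. When $K$ grows quickly with $T$ and inputs consult many rows, we determine the order of the capacity but not its leading constant. When $L$ or $p$ is superpolynomial in $THF$, a logarithmic gap remains. Softmax attention, residual-stream normalisation and the capacity reached by gradient training are outside our results.

## A Proof of the Upper Bound

Signs take values in $\{-1,0,1\}$. The *cells* of a nonzero polynomial $P$ on $\mathbb R^k$ are the connected components of $\{P\ne0\}$. We use the following published results.

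**Lemma 12.** *Let $k,r,D\ge1$ be integers.*

1. *(Guth, 2016, Theorem 1.4.) For every probability density on $\mathbb R^k$, there is a nonzero polynomial of degree at most $r$ each of whose cells has probability $O_k(r^{-k})$.*
2. *(Solymosi & Tao, 2012, Theorem A.2; see also Barone & Basu, 2012.) A nonzero polynomial of degree at most $r$ has $O_k(r^k)$ cells. The zero set of a nonzero polynomial of degree at most $D$ meets $O_{k,D}(r^{k-1})$ of them.*
3. *(Warren, 1968, in the form of Goldberg & Jerrum, 1995.) Any $n\ge k$ polynomials of degree at most $D$ on $\mathbb R^k$ realise at most $(8eDn/k)^k$ sign vectors.*

### A.1 Splitting a distribution

Parameter vectors that produce attention ties cannot be discarded, since they may realise new labellings. We handle them by allowing the mass of one vector to be shared among several cells.

**Lemma 13** (Splitting). *There is $C_0=C_0(W,D)\ge1$ with the following property. Let $\mu$ be a finitely supported distribution on $\mathbb R^W$, and let $0\le k\le W$ and $r\ge1$ be integers. Let $\mathcal G$ be a finite set of polynomials of degree at most $D$ in the first $k$ variables. Then $\mu$ is a mixture $\sum_z\pi_z\mu_z$ of at most $(C_0r)^k$ distributions, with all $\pi_z>0$, such that every $g\in\mathcal G$ satisfies*
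$$\Pr_{z\sim\pi}\big[\operatorname{sgn}g\text{ is not constant on }\operatorname{supp}\mu_z\big]\le C_0/r .$$

*Proof.* For $k=0$, use $\mu$ itself. Otherwise choose $\delta>0$ such that every nonzero $|g(x)|$, for $g\in\mathcal G$ and $x\in\operatorname{supp}\mu$, is at least $2\delta$. Around the projection of each $x$ to $\mathbb R^k$, choose a ball $B_x$ on which $|g-g(x)|<\delta$ for all $g\in\mathcal G$.

Draw $x\sim\mu$ and then $y$ uniformly from $B_x$. Apply Lemma 12(1) to the density of $y$. Almost surely $y$ lies in a cell $z$. Let $\pi_z$ be the probability of that cell and $\mu_z$ the conditional law of $x$, omitting cells of probability zero. By Lemma 12(2) there are $O_k(r^k)$ parts.

Suppose the sign of $g$ is not constant on $\operatorname{supp}\mu_z$. After possibly negating $g$, that support contains points $x,x'$ with $g(x)\ge2\delta$ and $g(x')\le0$. The cell $z$ meets $B_x$, where $g>\delta$, and meets $B_{x'}$, where $g<\delta$. Being connected, it meets $\{g=\delta\}$.

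Thus every such cell meets one of the sets $\{g=\pm\delta\}$, and $g$ is nonconstant. By Lemma 12(2) there are $O_{k,D}(r^{k-1})$ such cells, each of probability $O_k(r^{-k})$. ∎

### A.2 Counting contenders

Let $S$ be a finite set of polynomials and $X$ a finite nonempty set of points. Call $f\in S$ a *contender on $X$* if $f(x)=\max_{g\in S}g(x)$ for some $x\in X$. Let $c(S,X)$ be the number of distinct restrictions $f|_X$ of contenders, with $c(\emptyset,X)=0$. We use two properties.

- Adding one polynomial to $S$ increases $c(S,X)$ by at most one, since no old polynomial becomes a contender.
- If $c(S,X)=1$, the set of maximisers is the same at every point of $X$. Indeed, all contenders agree on $X$, so each of them is a maximiser everywhere on $X$.

**Lemma 14** (Contraction). *Let $z$ be a random index with at most $\nu$ possible values, and let each $X_z$ be a nonempty subset of $X$. Suppose that for all $f,g\in S$, the sign of $f-g$ is nonconstant on $X_z$ with probability at most $\rho$. Put*
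$$M=\lceil2^\nu/\rho\rceil,\qquad\psi(c)=c\min\{c-1,M\}.$$
*Then $\mathbb E\,\psi(c(S,X_z))\le2\rho\,\psi(c(S,X))$.*

*Proof.* Write $c=c(S,X)$ and $c_z=c(S,X_z)$. Choose contenders $f_1,\dots,f_c$ with distinct restrictions to $X$. Every contender on $X_z$ is a contender on $X$, and so agrees on $X$ with some $f_a$. Hence for each $z$ we can choose $I_z\subseteq[c]$ of size $c_z$ such that the $f_a$ with $a\in I_z$ are contenders on $X_z$ with distinct restrictions to $X_z$. Let $Z_a=\{z:a\in I_z\}$.

If $a\ne a'$ both lie in $I_z$, then $f_a-f_{a'}$ is nonnegative somewhere on $X_z$, nonpositive somewhere, and not identically zero there. Its sign is therefore nonconstant. Consequently
$$\Pr[z\in Z_a\cap Z_{a'}]\le\rho\qquad(a\ne a').\tag{3}$$

If $c-1\le M$, summing (3) over ordered pairs gives
$$\mathbb E\psi(c_z)\le\mathbb E[c_z(c_z-1)]\le\rho c(c-1)=\rho\psi(c).$$

Now let $c-1>M$. There are at most $2^\nu$ possible sets $Z_a$, so at most $2^\nu$ indices $a$ have a set shared by no other index. For every other $a$, applying (3) with $Z_{a'}=Z_a$ gives $\Pr[z\in Z_a]\le\rho$. Thus $\mathbb Ec_z\le\rho c+2^\nu\le2\rho c$, and
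$$\mathbb E\psi(c_z)\le M\,\mathbb Ec_z\le2\rho Mc=2\rho\psi(c).\qquad∎$$

On the nonnegative integers, $\psi$ is nondecreasing and satisfies $\psi(c)\le Mc$ and $\psi(c+1)\le\psi(c)+2M$. It vanishes for $c\le1$ and is at least 1 otherwise.

### A.3 Proof of Theorem 4

Fix $N$ inputs on which $\Pi=\Pi(N)$ labellings occur. Choose one parameter vector for each labelling, and let $\mu^0$ be uniform on these vectors.

**Constants.** Choose an integer $r=r(W,D,\varepsilon)$ so large that $\rho=C_0/r$ and $\gamma=4\rho$ satisfy
$$\gamma<1,\qquad\log(C_0r)\le(1+\varepsilon)\log(1/\gamma).$$
Take $M$ and $\psi$ from Lemma 14 with $\nu=\lceil(C_0r)^W\rceil$. Define $s_0=0$, $k_{J+1}=W$ and
$$s_j=s_{j-1}+\left\lceil\frac{\log(10M\alpha_j\beta_j/\gamma)}{\log(1/\gamma)}\right\rceil\quad(1\le j\le J),\qquad s_{J+1}=s_J+\left\lceil\frac{\log(2N)}{\log(1/\gamma)}\right\rceil .$$

**Random refinement.** At each time $s$ with $s_{j-1}\le s<s_j$, where $1\le j\le J+1$, apply Lemma 13 to $\mu^s$ with $k=k_j$. For $\mathcal G$, take all differences of score forms on the $N$ inputs that involve only the first $k_j$ variables. Fix one such decomposition for each history, and choose $\mu^{s+1}$ among its parts according to their weights.

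The supports $X_s=\operatorname{supp}\mu^s$ are nested, and $\mathbb E\mu^s=\mu^0$. Call a state *settled at time $s$* if it has the same form at every point of $X_s$. A settled state remains settled, with the same form.

**Lemma 15** (Settling). *For $0\le j\le J$ and $s_j\le s\le s_{J+1}$, each stage-$j$ state is unsettled at time $s$ with probability at most $\gamma^{s-s_j}$.*

*Proof.* We use induction on $j$. Stage-0 states are always settled. For $j\ge1$, fix one selection of a stage-$j$ state. For $s\ge s_{j-1}$, write $n=s-s_{j-1}$ and $\beta=\beta_j$.

Call an option *ready* when the states it reads are settled. Let $u_s$ be the number of options that are not ready at time $s$. Each option reads at most two states, so the induction hypothesis gives
$$\mathbb Eu_s\le2\beta\gamma^n .$$
A ready option has a single score form on $X_s$, and this form equals its true score there. Let $S_s$ be the set of these forms, and put $\psi_s=\psi(c(S_s,X_s))$.

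The history up to time $s$ determines $S_s$ and $u_s$. Members of $S_s$ involve only the first $k_j$ variables, and every split from time $s_{j-1}$ onwards uses at least those variables. Lemma 14 therefore applies, conditionally on the history, to $S_s$ and the passage from $X_s$ to $X_{s+1}$. The set $S_{s+1}$ is obtained by adding at most $u_s$ polynomials to $S_s$, each of which raises the potential by at most $2M$. Hence
$$\mathbb E\psi_{s+1}\le2\rho\,\mathbb E\psi_s+2M\,\mathbb Eu_s\le\frac\gamma2\,\mathbb E\psi_s+4M\beta\gamma^n .\tag{4}$$
Since $\psi_{s_{j-1}}\le M\beta$, induction on $n$ using (4) gives $\mathbb E\psi_s\le8M\beta\gamma^{n-1}$.

If $u_s=\psi_s=0$, all options are ready and $c(S_s,X_s)=1$. The set of maximising options is then constant on $X_s$, as are the forms of their values. So the output of the selection has a single form on $X_s$. By Markov's inequality, this fails with probability at most
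$$\mathbb Eu_s+\mathbb E\psi_s\le10M\beta\gamma^{n-1}.$$
A union bound over the selections of the state bounds the probability that it is unsettled by
$$10M\alpha_j\beta_j\,\gamma^{s-s_{j-1}-1}\le\gamma^{s-s_j},$$
by the definition of $s_j$. ∎

**Counting histories.** At time $s_{J+1}$, all $N$ output states are settled with probability at least $1-N\gamma^{s_{J+1}-s_J}\ge\frac12$. Their forms are constants. On this event all points of $X_{s_{J+1}}$ therefore give the same labelling, so $X_{s_{J+1}}$ is a single point.

Since $\mathbb E\mu^{s_{J+1}}=\mu^0$, a history ending in a point mass has probability at most $1/\Pi$. There must therefore be at least $\Pi/2$ histories. A step in $k_j$ variables has at most $(C_0r)^{k_j}$ outcomes, so
$$\log\Pi\le1+\sum_{j=1}^{J+1}k_j(s_j-s_{j-1})\log(C_0r)\le(1+\varepsilon)\Big(\sum_{j=1}^Jk_j\log(\alpha_j\beta_j)+W\log N\Big)+C .$$
The constant $C$ collects the roundings and the terms $\log2$ and $\log(10M/\gamma)$. It depends only on $W,D,J,\varepsilon$. ∎

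### A.4 Proof of Theorem 5

Apply Theorem 4 through Lemma 3. The attention and FFN stages of layer $\ell$ have $k_j\le W_{\le\ell}$. Together, over all layers, they contribute at most $\Phi\log(2THF)$ to $\sum_jk_j\log(\alpha_j\beta_j)$. The other stages contribute at most $WL\log(2p)$.

If only table entries are trainable, an entry of slice $\ell$ is counted in exactly $L-\ell$ attention stages and $L-\ell$ FFN stages. Then $\Psi$ replaces $\Phi$. Writing $B$ for $\Phi$ or $\Psi$ as appropriate, for every $\varepsilon'>0$ we obtain
$$\log\Pi(N)\le(1+\varepsilon')\big(B\log(THF)+W\log N\big)+C(W,L,p,\varepsilon').\tag{5}$$
If $N$ inputs are shattered, the left side equals $N$. Also $(1+\varepsilon')W\log N\le\varepsilon'N+C'(W,\varepsilon')$ for all $N\ge1$. Rearranging, with $\varepsilon'\in(0,1)$ chosen so that $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon$, proves the theorem. ∎

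### A.5 Proof of Proposition 6

Suppose $N$ inputs are shattered. We may assume $N\ge W\ge1$, since $W\le\Phi$. Once the maximiser sets of all earlier stages are fixed, those of stage $j$ are determined by the signs of at most $NU$ score differences. These are polynomials of degree at most $D=14L$ in $k_j$ variables.

Put $\kappa=\sum_jk_j\le3\Phi$. Lemma 12(3) and concavity of the logarithm give
$$2^N\le\prod_{j:\,k_j>0}\Big(\frac{8eDNU}{k_j}\Big)^{k_j}\le\Big(\frac{8eDNUJ}{\kappa}\Big)^{\kappa}.$$
Thus $x=N/\kappa$ satisfies $2^x\le8eDUJx\le2^{10}L^2Ux$. Either $x<4$ or $x\le2^{x/2}$. In both cases $x\le2\log(2^{10}L^2U)$, which gives the claim. ∎

## B Proof of the Lower Bound

### B.1 Samples and table

The samples are the tuples $(\tau,\ell,u,i)$ with
$$0\le\tau<K,\qquad\ell\in\Lambda,\qquad0\le u<p,\qquad0\le i<n_\ell .$$
Since $n_\ell\le L\log(THF)$, the indices $\ell,u,i$ all lie in $\{0,\dots,m-1\}$. Given a labelling $Y$, set
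$$E^{(\ell)}[\tau]_u=\sum_{i=0}^{n_\ell-1}Y_{\tau,\ell,u,i}\,2^i\ <\ 2^{n_\ell}\ \le\ 2Q^{L-\ell}.\tag{6}$$
No other weight depends on $Y$.

The state has ten input coordinates that are never modified. They hold the constant 1, the position $t$, its square $t^2$, three positional flags, the token id, and three marker coordinates. Five gather coordinates and a register $R$, all initially zero, bring the total to 16. Flags and marker coordinates are zero unless specified below. Put $\varphi(y)=(y,y^2,2^{-y})$.

A sample has token $\tau$ at the query position $T-1$. Its other three indices are encoded according to which alternative of (2) we use.

- **If $K\ge m$**, the embedding of token $y$ has marker coordinates $\varphi(y)$. Flag $a\in\{0,1,2\}$ equals 1 at position $a$. Positions $0,1,2$ carry the tokens $\ell,u,i$.
- **If $T>3m$**, flag $a\in\{0,1,2\}$ equals 1 on the block $\{am+y:0\le y<m\}$. The embedding of position $am+y$ has marker coordinates $\varphi(y)$. Positions $\ell$, $m+u$ and $2m+i$ carry token 1.

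All remaining positions carry token 0. Distinct samples give distinct inputs.

### B.2 Loading the register

**Lemma 16** (Load). *Layer 1 and the gates can be chosen so that, at the query position of sample $(\tau,\ell,u,i)$, the injection of layer $\ell$ adds $2^{-i}E^{(\ell)}[\tau]_u$ to $R$ and every other injection adds zero.*

*Proof.* In layer 1, head $a\in\{0,1,2\}$ scores a position by $K\cdot(\text{flag }a)+(\text{token id})$. In both encodings the maximiser is unique, and its marker coordinates are $\varphi(\ell)$, $\varphi(u)$ or $\varphi(i)$ respectively. The three heads copy $\ell,\ell^2,u,u^2,2^{-i}$ into the gather coordinates. The other heads and the FFN of layer 1 output zero.

In each slice $\ell'\in\Lambda$, set $P_{\rm proj}=0$ and give gate unit $u'$ the pre-activation
$$2^{-i}-(\ell-\ell')^2-(u-u')^2 .$$
This is linear in the gather coordinates and the constant coordinate. Its ReLU is $2^{-i}$ if $(\ell',u')=(\ell,u)$, and zero otherwise because $2^{-i}\le1$. Let $P_{\rm out}$ add all $p$ gated entries to $R$. ∎

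### B.3 Computing remainders

Put $\eta=2^{-m}$. The loaded value lies in $\eta\mathbb Z$, as does every integer.

**Lemma 17** (Remainders). *Let $q$ be a positive integer, and suppose the query register satisfies $R\in\eta\mathbb Z$.*

1. *One attention sublayer can replace $R$ by $R\bmod q$ for all $R\in[0,Aq)$.*
2. *One FFN can replace $R$ by $R\bmod q$ for all $R\in[0,Gq)$.*

*Both write only to the register, and read only input coordinates at other positions.*

*Proof.* Let $n=\lfloor R/q\rfloor$, so that $nq\le R\le(n+1)q-\eta$.

(1) For head $a\in\{0,\dots,H-1\}$, put
$$y_a=\frac{R+\eta/2}{q}-\frac12-a(T-1).$$
Then $|y_a-(n-a(T-1))|<\frac12$. Use the query $(2y_a,-1)$ and the key $(t,t^2)$. The score is $y_a^2-(t-y_a)^2$, whose unique maximiser among the $T$ positions is
$$t_a=\min\big\{\max\{n-a(T-1),\,0\},\ T-1\big\}.$$
Since $0\le n\le H(T-1)$, we have $\sum_at_a=n$. Give position $t$ the value $-qt$ in the register coordinate. The residual update then produces $R-qn$.

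(2) For an integer $g$ and $R\in\eta\mathbb Z$,
$$\mathbf 1[R\ge gq]=\eta^{-1}\big(\sigma(R-gq+\eta)-\sigma(R-gq)\big).$$
Summing over $g=1,\dots,G-1$ gives $n$ and uses $2(G-1)\le F$ units. The output map adds $-qn$ to the register. ∎

### B.4 Proof of Theorem 7

Use Lemma 16 for layer 1 and the gates. In each layer $j=2,\dots,L$, use Lemma 17 with modulus $2GQ^{L-j}$ in the attention sublayer and modulus $2Q^{L-j}$ in the FFN. These two sublayers carry the register through the ranges
$$[0,\,2Q^{L-j+1})\ \longrightarrow\ [0,\,2GQ^{L-j})\ \longrightarrow\ [0,\,2Q^{L-j}).$$
They subtract only even integers, and they leave zero unchanged. All keys and values read only input coordinates, so updates at other positions do not affect the query.

Consider the sample $(\tau,\ell,u,i)$. Its query register is zero until the injection of layer $\ell$, which sets it to $2^{-i}E^{(\ell)}[\tau]_u$. By (6), this lies in the input range of layer $\ell+1$. Later injections add zero. After layer $L$ we therefore have
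$$R=\big(2^{-i}E^{(\ell)}[\tau]_u\big)\bmod2=Y_{\tau,\ell,u,i}+\sum_{i'<i}Y_{\tau,\ell,u,i'}\,2^{i'-i}.$$
The last sum lies in $[0,1-\eta]$. The linear read-out $R-1+\eta/2$ is thus positive exactly when $Y_{\tau,\ell,u,i}=1$.

Since $Y$ was arbitrary, all $Kp\sum_{\ell\in\Lambda}n_\ell$ samples are shattered, and $n_\ell\ge(L-\ell)\log(THF/3)$. With $d=16$ and queries and keys of dimension at most two, each head, FFN unit and gate unit has $O(1)$ weights. The backbone therefore has $O(L(H+F+p))$ weights. ∎
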